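# Optimal wavelet estimations for Berkson regression with bounded noises under a separation condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Fourier-oscillating noises, Delaigle and Meister, and then Guo and Liu, obtain the classical deconvolution rates by assuming that the unknown function vanishes on a half-line. Without such an assumption, the conditional mean in Berkson regression with a bounded noise does not even determine the regression function $m$. We show that the conditional distribution of the response restores the classical rates. No support, decay or monotonicity condition is placed on $m$. Besides smoothness, we require only that the ranges of $m$ over two intervals, each as long as the support of the noise, be separated.

The noise density is known and piecewise smooth, with algebraic singularities whose strongest order occurs at both endpoints. The design density is known, and is bounded away from zero and infinity on an interval longer than the support of the noise. The response error is independent, centered, of bounded variance and otherwise unknown. Over Besov balls $B^s_{r,q}$ with $s>1/r$ and for $L^p$ risk with $1<p<\infty$, our estimators attain the minimax rate for $r\ge p$, and attain it up to a logarithmic factor in all cases. Without separation, unbounded real zeros of the noise transform force a slower rate when $r\ge p$ and $s>1/4$.

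**Keywords:** Berkson regression; Besov space; bounded design; Fourier-oscillating noises; minimax rate; wavelet estimation

## 1 Introduction and preliminary

In the Berkson model [1], an experimenter sets a regressor $X$, but the response is driven by a perturbed value $X+\delta$. The aim is to estimate a function $m$ from independent and identically distributed pairs $(X_i,Y_i)$ with
$$Y_i=m(X_i+\delta_i)+\varepsilon_i\qquad(i=1,\dots,n).\tag{1}$$
The following assumptions are used throughout.

- All $X_i,\delta_i,\varepsilon_i$ are independent.
- The noise density $f_\delta$ is known and its support is a bounded interval. After an affine change of the regressor, this interval is $[0,1]$.
- $X$ has a known density $f_X$ on $I=[0,\ell]$, $\ell>1$, which is bounded away from zero and infinity.
- The law of $\varepsilon$ is unknown, with $E\varepsilon=0$ and $E\varepsilon^2\le\sigma^2$ for some $\sigma>0$.

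The data depend on the restriction of $m$ to $J=[0,\ell+1]$, and
$$E(Y\mid X=x)=Tm(x),\qquad Tv(x):=\int_0^1v(x+a)f_\delta(a)\,da .$$

Write $f^{ft}(t)=\int f(x)e^{itx}dx$. For many bounded noises, $f_\delta^{ft}$ has real zeros. Delaigle and Meister [2] treated Fourier-oscillating noises, for which
$$|f_\delta^{ft}(t)|\ge c\,|\sin(\pi t/\lambda)|^\nu(1+|t|)^{-\alpha}.\tag{2}$$
They proved that the zeros do not affect the rate if the unknown curve has a finite left endpoint. Guo and Liu [3] extended this to Besov balls of compactly supported densities and to $L^p$ risk. They left optimality and regression as open problems [3, Remark 3.2]. For densities, the support condition can be weakened to a tail condition, and the rate deteriorates when the tails are too heavy [4–6].

A regression function has no reason to vanish or decay, and the difficulty is then more serious than a slower rate. By Hadamard's theorem, the entire function $f_\delta^{ft}$ has a complex zero $z$. Hence $m(u)$ and $m(u)+a\operatorname{Re}e^{izu}$ have the same conditional mean for every real $a$. So inverting the conditional mean, as in [2, 7–9], cannot be consistent here without a restriction that removes these functions.

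Information beyond the mean has been used in other settings. Wang [10] uses two conditional moments in parametric models. Schennach [11] proves nonparametric identification and consistency, given an instrument, a one-to-one regression function and a noise transform without zeros. Closest in spirit are Shen and Meinshausen [12], who observe that the conditional law of $m(X+\delta)$ determines a strictly monotone $m$ beyond the design interval. They obtain consistency for monotone Lipschitz functions and finite-sample bounds for quadratic models. We know of no earlier convergence rate for the setting below.

Our condition on $m$ is that the quantity
$$\operatorname{gap}(m):=\max_{x\in I}\ \min_{[x,x+1]}m\;-\;\min_{x\in I}\ \max_{[x,x+1]}m$$
be positive. Equivalently, $m(x+\delta)$ and $m(x'+\delta)$ have disjoint supports for two design points $x,x'$, which need not be known. Every strictly monotone function has this property. Before normalization, so does every continuous function that is nonconstant on the design interval, once the noise is small enough. The condition is open in the uniform norm, so it also allows nowhere monotone functions.

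For the noises of order $\alpha$ defined in Section 1.1, and for $s>1/r$, put
$$s':=s-\Big(\frac1r-\frac1p\Big)_+,\qquad \mu:=\min\Big\{\frac{s}{2s+2\alpha+1},\ \frac{s'}{2(s-1/r)+2\alpha+1}\Big\}.\tag{3}$$
We prove that the minimax $L^p(J)$ rate over a sufficiently large ball of $B^s_{r,q}(J)$, restricted by $\operatorname{gap}(m)\ge c>0$, is $n^{-\mu}$ up to a logarithmic factor. No such factor is needed for $r\ge p$, $p<\infty$. This is the exponent found in [3] for compactly supported densities. Thus it is unaffected by the zeros, by the bounded design, and by the unknown law of $\varepsilon$, which may be Gaussian. The rate holds on all of $J$, which is longer than the design interval.

The idea is to create the missing support condition. For large $\lambda$, the function $e^{\lambda m}$ is negligible on the interval where $m$ is low. It can therefore be recovered from $Te^{\lambda m}$ as if it vanished there, which determines the high values of $m$. Likewise $e^{-\lambda m}$ determines the low values. Each step loses only a small multiple of the total error, so a fixed $\lambda$ gives a Lipschitz estimate.

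Section 2 proves that estimate. Sections 3 and 4 derive the upper bounds from linear and nonlinear wavelet estimators of the conditional characteristic function. Section 5 gives the lower bounds.

### 1.1 Noise densities

We say that $f_\delta$ is *of order* $\alpha>0$ if its support is $[0,1]$ and the following two conditions hold.

(N1) $f_\delta$ is a finite sum of terms $(\pm(a-a_i))_+^{\alpha_i-1}k_i(a)$ with $a_i\in[0,1]$, $\alpha_i\ge\alpha$ and $k_i\in C^\infty(\mathbb R)$. Each term is supported in $[0,1]$, and its support contains $0$ or $1$ only if that point is $a_i$.

(N2) Both $a^{1-\alpha}f_\delta(a)$ and $a^{1-\alpha}f_\delta(1-a)$ have positive limits as $a\downarrow0$.

Here $x_+^\beta$ equals $x^\beta$ for $x>0$ and $0$ otherwise. A partition of unity shows that this class contains:

- the uniform and truncated normal densities, with $\alpha=1$;
- the $\nu$-fold convolution of a uniform density, with $\alpha=\nu$;
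- every symmetric beta density $C(a(1-a))^{\alpha-1}$.

Convolutions of uniform densities are the standard examples of (2). The beta family includes the Epanechnikov density, whose zeros are not periodic.

**From now on, $1<p<\infty$. When $\alpha$ is an integer, $p=1$ and $p=\infty$ are also allowed.** Let $H_p^\alpha(\mathbb R)$ be the Bessel potential space for $1<p<\infty$, and the Sobolev space $W_p^\alpha(\mathbb R)$ for $p=1,\infty$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\sim B$ if $A\lesssim B\lesssim A$.

**Lemma 1.1** *Let $f_\delta$ be of order $\alpha$ and $F(z)=\int e^{-za}f_\delta(a)\,da$.*

(i) *$|f_\delta^{ft}(t)|\lesssim(1+|t|)^{-\alpha}$. The operator $T$ is bounded from $L^p(\mathbb R)$ to $H^\alpha_p(\mathbb R)$, and from $B^s_{r,q}(\mathbb R)$ to $B^{s+\alpha}_{r,q}(\mathbb R)$ for $s>0$ and $r,q\in[1,\infty]$.*

(ii) *There is $c_0>0$ such that $(R+it)^\alpha F(R+it)=c_0(1+e_R(t))$, where $e_R\to0$ as $R\to+\infty$, both uniformly and in the norm of Fourier multipliers on $L^p(\mathbb R)$.*

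*Proof* Let $\beta>0$, let $k\in C^\infty[0,\infty)$ vanish on $[1,\infty)$, and put $F_{\beta,k}(z)=\int_0^\infty b^{\beta-1}k(b)e^{-zb}db$. Cut the integral smoothly at $b\approx1/|z|$ and integrate the outer part by parts $N>\beta+l$ times. This gives
$$|F^{(l)}_{\beta,k}(z)|\lesssim\|k\|_{C^N}(1+|z|)^{-\beta-l}\qquad(\operatorname{Re}z\ge0).\tag{4}$$
Hence $f_\delta^{ft}(t)=\sum_ie^{ia_it}A_i(t)$ with $|A_i^{(l)}(t)|\lesssim(1+|t|)^{-\alpha-l}$. For $1<p<\infty$, part (i) follows from Mikhlin's theorem and the multiplier theorem for Besov spaces [13].

For (ii), let $z=R+it$ with $R\ge1$. It suffices to bound the Mikhlin norm $\sup_t(|e_R(t)|+|te_R'(t)|)$. Put $c_0=\Gamma(\alpha)\lim_{a\downarrow0}a^{1-\alpha}f_\delta(a)$. Let $\chi$ be smooth, equal to $1$ near $0$ and equal to $0$ on $[1,\infty)$. Then $f_\delta$ is a sum of three kinds of terms.

The first is $c_0a_+^{\alpha-1}\chi(a)/\Gamma(\alpha)$. Its Laplace transform is $c_0z^{-\alpha}$ plus a remainder. By integration by parts, the remainder and its derivative are $O(|z|^{-N})$ for every $N$.

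Terms of the second kind are $a_+^{\beta-1}k(a)$ with $\beta>\alpha$. By (4), they contribute $O(R^{\alpha-\beta})$ to the Mikhlin norm.

The remaining terms have $a_i>0$ and are supported in $[a_*,1]$ for some $a_*>0$. Absorb $e^{-Ra}$ into $k_i$ and use (4) on the imaginary axis. Each such term contributes the translation factor $e^{-ita_i}$ times a multiplier of Mikhlin norm $O(R^{N'}e^{-Ra_*})$, for some $N'$. This proves (ii) for $1<p<\infty$.

If $\alpha$ is an integer, the distribution $f_\delta^{(\alpha)}$ is a finite measure on $[0,1]$ with mass $c_0$ at $0$. This gives the boundedness of $T:L^p\to W_p^\alpha$ for all $p$. Its Laplace transform is $z^\alpha F(z)$. So $c_0e_R$ is the transform of $e^{-Ra}f_\delta^{(\alpha)}$ restricted to $(0,1]$, whose total variation tends to zero. □

### 1.2 Wavelets and Besov spaces

Besov spaces on an interval are defined by restriction from $\mathbb R$. Let $\{\psi_{j,k}:j\ge j_0,\ k\in K_j\}$ be the orthonormal basis of $L^2(I)$ constructed by Cohen, Daubechies and Vial [14], with the scaling functions included in level $j_0$. Then $|K_j|\sim2^j$ and $\|\psi_{j,k}\|_\infty\lesssim2^{j/2}$. We take the basis to have regularity greater than $s+\alpha$. The following facts are standard [13–15].

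**Lemma 1.2** *Let $r,q\in[1,\infty]$.*

(i) *If $s>0$ is below the regularity of the basis and $\beta_{j,k}=\int_If\psi_{j,k}$, then*
$$\|f\|_{B^s_{r,q}(I)}\sim\big\|\{2^{j(s+\frac12-\frac1r)}\|\beta_{j,\cdot}\|_r\}_{j\ge j_0}\big\|_q .$$

(ii) *If $s>1/r$, then $B^s_{r,q}(J)$ is a Banach algebra, and it embeds into the Hölder space $C^\gamma(J)$ for $0<\gamma<\min\{1,s-1/r\}$.*

We consider the classes of real functions
$$B^s_{r,q}(L,c):=\{m:\ \|m\|_{B^s_{r,q}(J)}\le L,\ \operatorname{gap}(m)\ge c\},\qquad s>1/r .$$
Each is contained in a Hölder ball
$$\mathcal H:=\{m:\ \|m\|_\infty\le L_0,\ |m(u)-m(u')|\le L_0|u-u'|^\gamma\ \text{ for }u,u'\in J\}$$
with $0<\gamma<1$. We fix such a ball, which the estimators will use. For functions on $J$, $\|\cdot\|_p$ is the $L^p(J)$ norm. We also write
$$[h]_p:=\min_{a\in\mathbb R}\|h-a\|_p,\qquad \|f\|_*:=\|f\|_{B^\alpha_{p,1}(I)} .$$

## 2 A stability inequality

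Put $M_m(x,t):=T(e^{itm})(x)$. By independence,
$$\Phi(x,t):=E(e^{itY}\mid X=x)=Ee^{it\varepsilon}\cdot M_m(x,t).\tag{5}$$
The unknown factor does not depend on $x$, so it can be removed by cross multiplication. For fixed $t_0\in(0,1]$, define
$$D(m,\tilde m):=\int_{-t_0}^{t_0}\int_I\big\|M_m(\cdot,t)M_{\tilde m}(x',t)-M_m(x',t)M_{\tilde m}(\cdot,t)\big\|_*\,dx'\,dt .$$
By Lemma 1.1, the functions $M_m(\cdot,t)$ with $m\in\mathcal H$ and $|t|\le1$ are bounded in $B^{\alpha+\gamma}_{\infty,\infty}(I)$. Therefore
$$\sup_{m\in\mathcal H,\ |t|\le1}\|M_m(\cdot,t)\|_*<\infty.\tag{6}$$
By interpolation, $M_m(\cdot,t)$ is continuous in the norm $\|\cdot\|_*$ as a function of $(m,t)$, where $\mathcal H$ carries the uniform norm.

The first lemma is a version, on a bounded interval, of the principle of [2]: a function known on a long enough interval can be deconvolved regardless of the zeros.

**Lemma 2.1** *Let $f_\delta$ be of order $\alpha$ and $0<\eta\le1$. There is $C_1$ such that, for every interval $W=[x_1,x_1+1+\eta]\subset J$ and every continuous $v:J\to\mathbb C$,*
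$$\|v\|_p\le C_1\big(\|Tv\|_*+\|v\|_{L^p(W)}\big).$$

*Proof* The density $f_\delta(1-a)$ is also of order $\alpha$. By reflection, it suffices to estimate $v_0:=v\mathbf 1_{[0,x_1)}$, extended by zero to $\mathbb R$.

The function $Tv_0$ vanishes on $[x_1,\infty)$ and equals $Tv-T(v\mathbf 1_W)$ on $[0,x_1+\eta]\subset I$. Let $G$ be an extension of $Tv|_I$ with $\|G\|_{B^\alpha_{p,1}(\mathbb R)}\lesssim\|Tv\|_*$. Choose a smooth cutoff $\chi$, equal to $1$ on $[0,x_1]$ and supported in $[-1,x_1+\eta]$, with derivative bounds depending only on $\eta$. Then
$$G_0:=\chi\cdot\big(G-T(v\mathbf 1_W)\big)$$
equals $Tv_0$ on $[0,\infty)$. Since $B^\alpha_{p,1}\subset H^\alpha_p$, Lemma 1.1(i) gives, for any fixed $R$,
$$\|e^{Rx}G_0\|_{H^\alpha_p}\lesssim\|Tv\|_*+\|v\|_{L^p(W)}.\tag{7}$$

By Lemma 1.1(ii), we can fix $R\ge1$ so that $e_R$ has multiplier norm at most $1/2$ and $|z^\alpha F(z)|\ge c_0/2$ for $\operatorname{Re}z\ge R$. Let $S$ be the operator with multiplier
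$$\frac1{F(R+it)}=\frac{(R+it)^\alpha}{c_0(1+e_R(t))}.$$
A Neumann series shows that $S$ is bounded from $H_p^\alpha$ to $L^p$. Since $(e^{Rx}Tv_0)^{ft}(t)=F(R+it)(e^{Rx}v_0)^{ft}(t)$, we have $e^{Rx}v_0=S(e^{Rx}Tv_0)$.

The function $1/F$ is analytic and polynomially bounded on $\operatorname{Re}z\ge R$. By the Paley–Wiener–Schwartz theorem for a half-line [16, Section 7.4], $S$ preserves the property of being supported in $(-\infty,0]$. Applying this to $e^{Rx}(Tv_0-G_0)$ gives
$$e^{Rx}v_0=S(e^{Rx}G_0)\quad\text{on }(0,\infty).$$
The conclusion follows from (7). □

For $W$ as above, let $Q$ be the law of $U+\delta$, where $U$ is uniform on $[x_1,x_1+\eta]$ and independent of $\delta$. Its support is $W$ and its density is at most $1/\eta$. Write $Q(v)=\int v\,dQ$. For $m,\tilde m\in\mathcal H$ and a continuous function $g$, define
$$v_g(u):=\int\big[g(\tilde m(u)+m(u'))-g(m(u)+\tilde m(u'))\big]\,Q(du'),\qquad u\in J.\tag{8}$$
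The next lemma lets us take $g(y)=e^{\lambda y}$, although $Y$ may have no exponential moment.

**Lemma 2.2** *Let $g\in C^1(\mathbb R)$ and $\zeta>0$. There is a constant $C$, independent of $x_1$ and of $m,\tilde m\in\mathcal H$, such that some continuous function $v$ satisfies*
$$\|v-v_g\|_p\le\zeta\,[\tilde m-m]_p,\qquad\|Tv\|_*\le C\,D(m,\tilde m).$$

*Proof* Consider the functions $g_1(y)=\int_{-t_0}^{t_0}b(t)e^{ity}dt$ with $b$ bounded. Their closure in $C^1[-2L_0,2L_0]$ contains $e^{ity}$ for $|t|<t_0$. Differentiating in $t$ at $0$ shows that it contains all polynomials, so it is the whole space.

Choose $g_1$ with $|g_1'-g'|\le\zeta_1:=\zeta/(1+|J|/\eta)$ on $[-2L_0,2L_0]$, and put $v=v_{g_1}$. With $h=\tilde m-m$, the two arguments of $g$ in (8) differ by $h(u)-h(u')$. Hence, for every real $a$,
$$|v(u)-v_g(u)|\le\zeta_1\big(|h(u)-a|+\eta^{-1}\|h-a\|_1\big).$$
This gives the first inequality. The second follows from
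$$Tv(x)=\frac1\eta\int_{-t_0}^{t_0}b(t)\int_{x_1}^{x_1+\eta}\big[M_{\tilde m}(x,t)M_m(x',t)-M_m(x,t)M_{\tilde m}(x',t)\big]dx'\,dt ,$$
with $C=\|b\|_\infty/\eta$. □

We can now prove the main inequality. It is global: $\tilde m$ need not be close to $m$, and it need not have a positive gap.

**Theorem 2.1** *Let $f_\delta$ be of order $\alpha$ and $c>0$. There is a constant $C$ such that, for all $m,\tilde m\in\mathcal H$ with $\operatorname{gap}(m)\ge c$,*
$$[\tilde m-m]_p\le C\,D(m,\tilde m).\tag{9}$$

*Proof* Put $h=\tilde m-m$, $D=D(m,\tilde m)$ and $\kappa=c/8$. Fix $\eta\in(0,1]$ with $L_0\eta^\gamma\le\kappa$.

There is a level $y$ such that $m\le y-4\kappa$ on one unit interval in $J$ and $m\ge y+4\kappa$ on another. Enlarge them to intervals $W,W'\subset J$ of length $1+\eta$. Then $m\le y-3\kappa$ on $W$ and $m\ge y+3\kappa$ on $W'$. The sets
$$E_+:=\{m\ge y-\kappa\},\qquad E_-:=\{m\le y+\kappa\}$$
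cover $J$. Since $m$ takes the value $y$, their intersection contains an interval of length $\eta$.

Let $Q$ correspond to $W$. For $\lambda\ge1/(4L_0)$, define
$$b=\lambda^{-1}\ln Q(e^{\lambda m}),\qquad\tilde b=\lambda^{-1}\ln Q(e^{\lambda\tilde m}),\qquad c_+=\tilde b-b,$$
$$w=e^{\lambda(\tilde m-\tilde b)}-e^{\lambda(m-b)} .$$
For $g(z)=e^{\lambda z}$ we have $v_g=e^{\lambda(b+\tilde b)}w$, where $|b|,|\tilde b|\le L_0$. Lemmas 2.1 and 2.2 therefore give, for every $\zeta>0$,
$$\|w\|_p\le C_1\|w\|_{L^p(W)}+\zeta[h]_p+C_{\lambda,\zeta}D .\tag{10}$$
The constant $C_1$ does not depend on $\lambda$.

We first bound $w$ from above on $W$. Let $q_0$ be the smallest $Q$-measure of a subinterval of $W$ of length $\eta$. It is positive and does not depend on the position of $W$. On one such subinterval, $m\ge\max_Wm-\kappa$. Hence $e^{\lambda b}\ge q_0e^{\lambda(\max_Wm-\kappa)}$, and so $e^{\lambda(m-b)}\le q_0^{-1}e^{\lambda\kappa}$ on $W$. This argument uses only $m\in\mathcal H$, so it applies equally to $\tilde m$ and $\tilde b$. By the mean value theorem,
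$$|w|\le q_0^{-1}\lambda e^{\lambda\kappa}\,|h-c_+|\quad\text{on }W.\tag{11}$$

Next we bound $w$ from below on $E_+$. Since $b\le y-3\kappa$, we have $m-b\ge2\kappa$ there. Also $|h-c_+|\le4L_0$. Using $|e^z-1|\ge1-e^{-|z|}$ and the concavity of $1-e^{-z}$, we obtain
$$|w|=e^{\lambda(m-b)}\big|e^{\lambda(h-c_+)}-1\big|\ge\frac{e^{2\lambda\kappa}}{8L_0}\,|h-c_+|\quad\text{on }E_+.\tag{12}$$

Put $A_+=\|h-c_+\|_{L^p(E_+)}$. Since $[h]_p\le\|h-c_+\|_p$, inequalities (10)–(12) yield
$$A_+\le8L_0\big(C_1q_0^{-1}\lambda e^{-\lambda\kappa}+\zeta\big)\|h-c_+\|_p+8L_0C_{\lambda,\zeta}D .$$
Given $\rho>0$, choose $\lambda$ large and $\zeta$ small so that the first coefficient is at most $\rho$.

The same argument applies to $-m$, $-\tilde m$ and $W'$, and $D(-m,-\tilde m)=D$. It gives a number $c_-$ such that, with $A_-=\|h-c_-\|_{L^p(E_-)}$,
$$A_\pm\le\rho\,\|h-c_\pm\|_p+C_\rho D.\tag{13}$$

Comparing the two constants on $E_+\cap E_-$ gives $\eta^{1/p}|c_+-c_-|\le A_++A_-$. Since $E_+\cup E_-=J$,
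$$\|h-c_\pm\|_p\le C_2(A_++A_-),\qquad C_2:=1+(|J|/\eta)^{1/p}.$$
Take $\rho=1/(4C_2)$ and add the two inequalities in (13). Then $A_++A_-\le4C_\rho D$, and therefore $[h]_p\le4C_2C_\rho D$. □

For uniform noise, separation can be replaced by a weaker condition. Put $\nabla v(x)=v(x+1)-v(x)$ and
$$\Delta(m):=\inf_{0\le x<1}\ \max\{|\nabla m(x+k)|:\ k\in\mathbb Z,\ x+k\in I\}.$$
Every progression $x+\mathbb Z$ meets every closed unit interval, so $\Delta(m)\ge\operatorname{gap}(m)/(\ell+1)$. If $\ell\ge2$, then $\Delta(m)>0$ unless $m(x)=m(x+1)=m(x+2)$ for some $x\in[0,1]$.

**Theorem 2.2** *If $\delta$ is uniform on $[0,1]$ and $c>0$, then (9) holds, with a constant depending on $c$, for all $m,\tilde m\in\mathcal H$ with $\Delta(m)\ge c$.*

*Proof* Here $\alpha=1$ and $(Tv)'=\nabla v$. Take $W=[0,2]$, $h=\tilde m-m$ and $h_0=h-Q(h)$. For every $g\in C^1$ and $\zeta>0$, Lemma 2.2 gives
$$\|\nabla v_g\|_{L^p(I)}\le2\zeta\|h_0\|_p+C_{g,\zeta}D(m,\tilde m).\tag{14}$$

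For $g(y)=y$, we have $v_g=h_0$. For $g(y)=y^2$, the function $v_g$ differs by a constant from $h_0S$, where
$$S=m+\tilde m+Q(m)+Q(\tilde m)=2m+h_0+2Q(\tilde m).$$
Since $|h_0|,|S|\le4L_0$, the product rule for $\nabla$ gives
$$2|h_0\nabla m|\le|\nabla(h_0S)|+8L_0|\nabla h_0|.$$

Each progression $x+\mathbb Z$ contains a point of $I$ where $|\nabla m|\ge c$. Hence, at all of its points in $J$,
$$|h_0|\lesssim\sum_{k:\,x+k\in I}\big(|\nabla(h_0S)|+|\nabla h_0|\big)(x+k).$$
The implied constant does not depend on $\zeta$. Take $L^p$ norms and apply (14) with a small $\zeta$. □

Uniqueness alone needs no regularity of the noise.

**Proposition 2.1** *Let $\delta$ have any distribution whose support is $[0,1]$. Let $m,\tilde m$ be continuous with $\operatorname{gap}(m)>0$, and let $\varepsilon,\tilde\varepsilon$ be centered. If $(m,\varepsilon)$ and $(\tilde m,\tilde\varepsilon)$ give the same law of $(X,Y)$, then $m=\tilde m$ on $J$.*

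*Proof* Here $Tv(x)=Ev(x+\delta)$. By (5) and continuity,
$$M_m(x,t)M_{\tilde m}(x',t)=M_m(x',t)M_{\tilde m}(x,t)$$
for all $x,x'\in I$ and all $t$ near zero. By analyticity it holds for all $t$. Take $W=[x_1,x_1+1]\subset J$ and let $Q$ be the law of $x_1+\delta$. Uniqueness of Fourier transforms gives $Tv_g=0$ on $I$ for every continuous $g$.

Put $y=\max_Wm$ and $\tilde y=\max_W\tilde m$. If $g$ vanishes on $(-\infty,y+\tilde y]$, then $v_g=0$ on $W$. Titchmarsh's theorem states that the convex hulls of compact supports add under convolution [16, Theorem 4.3.3]. Applied to the parts of $v_g$ on each side of $W$, it gives $v_g=0$ on $J$.

So, for each $u$, the laws of $\tilde m(u)+m(x_1+\delta)$ and $m(u)+\tilde m(x_1+\delta)$ agree on $(y+\tilde y,\infty)$. If $m(u)>y$, comparing the right endpoints of their supports gives $\tilde m(u)+y=m(u)+\tilde y$.

Thus $\tilde m-m$ is constant on $\{m>\max_Wm\}$. Similarly, it is constant on $\{m<\min_{W'}m\}$ for every unit interval $W'\subset J$. Since $\operatorname{gap}(m)>0$, two such sets overlap and cover $J$. The constant is zero because both models have the same $EY$. □

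## 3 Linear wavelet estimation

We estimate $m$ in two steps. First we construct a wavelet estimator $\hat\Phi$ of $\Phi$, and then we fit $m$ to it. The words linear and nonlinear refer to the first step.

For the second step, define
$$\Xi(\hat\Phi,\tilde m):=\int_{-1}^{1}\int_I\big\|\hat\Phi(\cdot,t)M_{\tilde m}(x',t)-\hat\Phi(x',t)M_{\tilde m}(\cdot,t)\big\|_*\,dx'\,dt .$$
This is continuous in $\tilde m\in\mathcal H$. Fix a dense sequence in $\mathcal H$, and let $m^*$ be its first member with $\Xi(\hat\Phi,m^*)\le\inf_{\mathcal H}\Xi(\hat\Phi,\cdot)+1/n$. The estimator is
$$\hat m:=m^*+\frac1\ell\Big(\frac1n\sum_{i=1}^n\frac{Y_i}{f_X(X_i)}-\int_ITm^*\Big).\tag{15}$$

**Lemma 3.1** *Let $f_\delta$ be of order $\alpha$ and $c>0$. Uniformly over $m\in\mathcal H$ with $\operatorname{gap}(m)\ge c$ and over the law of $\varepsilon$,*
$$E\|\hat m-m\|_p\lesssim\int_{-1}^1E\|\hat\Phi(\cdot,t)-\Phi(\cdot,t)\|_*\,dt+n^{-1/2}.$$

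*Proof* Take $t_0=\min\{1,1/\sigma\}$. For $|t|\le t_0$, we have $|Ee^{it\varepsilon}|\ge1-\sigma^2t^2/2\ge1/2$. By (5),
$$\Xi(\Phi,m)=0,\qquad D(m,m^*)\le2\,\Xi(\Phi,m^*).$$

Put $Z=\int_{-1}^1\|\hat\Phi(\cdot,t)-\Phi(\cdot,t)\|_*dt$. The functional $\Xi$ is a seminorm in its first argument. By (6) and $\|f\|_{L^1(I)}\lesssim\|f\|_*$, we have $\Xi(\hat\Phi-\Phi,\tilde m)\le CZ$ for all $\tilde m\in\mathcal H$. Therefore
$$\Xi(\Phi,m^*)\le\Xi(\hat\Phi,m^*)+CZ\le\Xi(\hat\Phi,m)+\frac1n+CZ\le2CZ+\frac1n .$$
Theorem 2.1 now provides a number $a$ such that $h=m^*-m-a$ satisfies $\|h\|_p\lesssim Z+1/n$. Finally,
$$\hat m-m=h-\frac1\ell\int_ITh+\frac1\ell\Big(\frac1n\sum_{i=1}^n\frac{Y_i}{f_X(X_i)}-\int_ITm\Big).$$
The second term is $O(\|h\|_p)$. The last has mean zero and variance $O(1/n)$. □

For the first step, put
$$\beta_{j,k}(t)=\int_I\Phi(x,t)\psi_{j,k}(x)\,dx,\qquad\hat\beta_{j,k}(t)=\frac1n\sum_{i=1}^n\frac{e^{itY_i}\psi_{j,k}(X_i)}{f_X(X_i)} .$$
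Each summand $Z_i$ of $\hat\beta_{j,k}$ satisfies
$$EZ_i=\beta_{j,k},\qquad E|Z_i|^2\lesssim1,\qquad|Z_i|\lesssim2^{j/2}.\tag{16}$$

Let $\|m\|_{B^s_{r,q}(J)}\le L$ and $|t|\le1$. The exponential series and Lemma 1.2(ii) show that $e^{itm}$ is bounded in $B^s_{r,q}(J)$. By (5) and Lemma 1.1(i), $\Phi(\cdot,t)$ is bounded in $B^{s+\alpha}_{r,q}(I)$. Consequently
$$\|\beta_{j,\cdot}\|_r\lesssim2^{-j(s+\alpha+\frac12-\frac1r)},\qquad2^{j(\alpha+\frac12-\frac1p)}\|\beta_{j,\cdot}\|_p\lesssim2^{-js'}.\tag{17}$$

Let $\hat m^{lin}$ be the estimator (15) obtained from
$$\hat\Phi=\sum_{j=j_0}^{j_1}\sum_{k\in K_j}\hat\beta_{j,k}\psi_{j,k},\qquad 2^{j_1}\sim n^{\frac1{2s'+2\alpha+1}}.$$
In all risk bounds below, the supremum also runs over the admissible laws of $\varepsilon$.

**Theorem 3.1** *Let $f_\delta$ be of order $\alpha$, $r,q\in[1,\infty]$, $s>1/r$, $c>0$ and $B^s_{r,q}(L,c)\subset\mathcal H$. If $p<\infty$, then*
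$$\sup_{m\in B^s_{r,q}(L,c)}E\|\hat m^{lin}-m\|_p\lesssim n^{-\frac{s'}{2s'+2\alpha+1}}.$$

*Proof* For $p\ge2$ and $2^j\lesssim n$, Rosenthal's inequality and (16) give
$$E|\hat\beta_{j,k}-\beta_{j,k}|^p\lesssim n^{-p/2}+n^{1-p}2^{j(p/2-1)}\lesssim n^{-p/2}.$$
For $p<2$, the bound $n^{-p/2}$ follows from Jensen's inequality. By Lemma 1.2(i) and (17),
$$E\|\hat\Phi(\cdot,t)-\Phi(\cdot,t)\|_*\lesssim\sum_{j\le j_1}2^{j(\alpha+\frac12)}n^{-\frac12}+\sum_{j>j_1}2^{-js'}\lesssim n^{-\frac{s'}{2s'+2\alpha+1}},$$
uniformly for $|t|\le1$. Apply Lemma 3.1. □

**Remark 3.1** Derivatives can be estimated as well. Let $r\ge p$, let $d<s$ be a positive integer, and let $P_j$ be a sufficiently regular wavelet projection on $J$ with $2^j\sim n^{1/(2s+2\alpha+1)}$. The Bernstein and Jackson inequalities give
$$E\|(P_j\hat m^{lin})^{(d)}-m^{(d)}\|_p\lesssim2^{jd}E\|\hat m^{lin}-m\|_p+2^{-j(s-d)}\lesssim n^{-\frac{s-d}{2s+2\alpha+1}} .$$

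## 4 Nonlinear estimation

The level $j_1$ in Theorem 3.1 depends on the smoothness of $m$. Thresholding removes this dependence and improves the exponent for $r<p$. The analysis of the first step follows Donoho, Johnstone, Kerkyacharian and Picard [17].

Take $2^{j_1}\sim n/\ln n$ and $\tau=C_0\sqrt{\ln n/n}$. Let $\hat m^{non}$ be the estimator (15) obtained from
$$\hat\Phi=\sum_{j=j_0}^{j_1}\sum_{k\in K_j}\tilde\beta_{j,k}\psi_{j,k},\qquad\tilde\beta_{j,k}=\hat\beta_{j,k}\mathbf 1\{|\hat\beta_{j,k}|>\tau\}.$$

**Theorem 4.1** *Let $f_\delta$ be of order $\alpha$, $r,q\in[1,\infty]$, $s>1/r$, $c>0$ and $B^s_{r,q}(L,c)\subset\mathcal H$. Let $C_0$ be large enough, depending only on $\alpha$, $f_X$ and the wavelet basis. Then, with $\mu$ as in (3),*
$$\sup_{m\in B^s_{r,q}(L,c)}E\|\hat m^{non}-m\|_p\lesssim(\ln n)^\theta\Big(\frac{\ln n}n\Big)^{\mu}.$$
*Here $\theta=1$ if $p<\infty$ and $r=\frac{(2\alpha+1)p}{2s+2\alpha+1}$, and $\theta=0$ otherwise.*

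*Proof* By Lemma 3.1, it suffices to bound $E\|\hat\Phi(\cdot,t)-\Phi(\cdot,t)\|_*$ uniformly for $|t|\le1$. Fix $t$. Apply Bernstein's inequality to real and imaginary parts, using (16). For $j\le j_1$ and large $C_0$,
$$P\{|\hat\beta_{j,k}-\beta_{j,k}|>\tau/2\}\le4\exp\Big(-\frac{c_1C_0^2\ln n}{1+C_0}\Big)\le4n^{-\alpha-3}.$$
Let $\Omega$ be the event that none of these deviations occurs. There are $O(n)$ coefficients, so $P(\Omega^c)\lesssim n^{-\alpha-2}$. By (16), $\|\hat\Phi(\cdot,t)\|_*\lesssim n^{\alpha+1}$ always holds. Hence $\Omega^c$ contributes $O(1/n)$.

By (17), the levels $j>j_1$ contribute $O((\ln n/n)^{s'})$, and $s'\ge\mu$.

On $\Omega$, we have $|\tilde\beta_{j,k}-\beta_{j,k}|\le\frac32\min\{|\beta_{j,k}|,\tau\}$. It remains to bound $\sum_{j\le j_1}e_j$, where
$$e_j:=2^{j(\alpha+\frac12-\frac1p)}\big\|\min\{|\beta_{j,\cdot}|,\tau\}\big\|_p .$$
From $|K_j|\sim2^j$ and (17),
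$$e_j\lesssim\tau2^{j(\alpha+\frac12)},\qquad e_j\lesssim2^{-js'}.\tag{18}$$
For $r\ge p$, summing the smaller of these bounds gives $O(\tau^{2s/(2s+2\alpha+1)})$.

For $r<p$, the inequality $\|\min\{|\beta_{j,\cdot}|,\tau\}\|_p\le\tau^{1-r/p}\|\beta_{j,\cdot}\|_r^{r/p}$ also gives
$$e_j\lesssim\tau^{1-\frac rp}2^{j\omega},\qquad\omega:=\Big(\alpha+\frac12\Big)\Big(1-\frac rp\Big)-\frac{sr}p .\tag{19}$$

If $\omega<0$, use the first bound in (18) for $2^j\le\tau^{-2/(2s+2\alpha+1)}$ and use (19) for larger $j$. Both geometric sums are $O(\tau^{2s/(2s+2\alpha+1)})$.

If $\omega>0$, use (19) for $2^j\le\tau^{-2/(2(s-1/r)+2\alpha+1)}$ and the second bound in (18) for larger $j$. Since
$$\omega+s'=\Big(1-\frac rp\Big)\Big(s-\frac1r+\alpha+\frac12\Big),$$
both sums are $O(\tau^{2s'/(2(s-1/r)+2\alpha+1)})$.

If $\omega=0$, then $1-r/p=2s/(2s+2\alpha+1)$. Summing (19) over $O(\ln n)$ levels finishes the proof. □

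**Remark 4.1** The estimator $\hat m^{non}$ uses $f_\delta$, $f_X$, $p$, the ball $\mathcal H$ and a sufficiently regular wavelet basis. It does not otherwise use $s,r,q,L,c$ or $\sigma$, nor the position of the two separated intervals.

**Remark 4.2** The gap enters Lemma 3.1 only through (9). For uniform noise, Theorems 3.1 and 4.1 therefore hold for the same estimators with $\operatorname{gap}(m)\ge c$ replaced by $\Delta(m)\ge c$.

## 5 Lower bounds

In this section $\varepsilon$ is $N(0,\sigma^2)$ with density $\varphi$, and $P_m$ is the law of one observation. The conditional density of $Y$ given $X=x$ is $T[\varphi(y-m)](x)$. For functions bounded by a fixed constant $L_1$, put
$$\varphi_*(y)=\min_{|z|\le L_1}\varphi(y-z),\qquad\varphi_l(y)=\max_{|z|\le L_1}|\varphi^{(l)}(y-z)| .$$
Then $\int\varphi_l^2/\varphi_*<\infty$ for each $l$, and
$$\chi^2(P_m,P_{\tilde m})\lesssim\int\big\|T[\varphi(y-m)-\varphi(y-\tilde m)]\big\|^2_{L^2(I)}\frac{dy}{\varphi_*(y)} .\tag{20}$$
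We use the two-point method and Assouad's lemma in their $\chi^2$ forms [18, Theorems 2.2 and 2.12]. If neighboring hypotheses satisfy $\chi^2(P_m,P_{\tilde m})\lesssim1/n$, they bound the minimax probability of error, or the minimax expected proportion of wrong signs, away from zero.

An estimator may use the whole conditional law. Perturbations with vanishing moments are therefore not enough, because their squares are not damped by $T$. We use Prouhet's partition to cancel all powers at once.

**Theorem 5.1** *Let $f_\delta$ be of order $\alpha$, $r,q\in[1,\infty]$, $s>1/r$ and $c>0$. If $L$ is large enough, then*
$$\inf_{\hat m}\ \sup_{m\in B^s_{r,q}(L,c)}E\|\hat m-m\|_p\gtrsim n^{-\mu},$$
*where the infimum runs over all estimators.*

*Proof* Choose a smooth $m_0$, equal to $0$ on $[0,1]$ and to $2c$ on $[\ell,\ell+1]$. Assume $L\ge2\|m_0\|_{B^s_{r,q}(J)}$. Fix an integer $N\ge\alpha$ and write
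$$\prod_{l=0}^{N-1}(1-z^{2^l})=\sum_{i=0}^{2^N-1}\epsilon_iz^i,\qquad\epsilon_i=\pm1 .$$
Take a nonzero $b\in C_c^\infty(0,1)$ with $0\le b\le1$, and put $b_\pm(u)=\sum_{i:\epsilon_i=\pm1}b(u-i)$. For $1\le K\le2^{j-N}$ and $\xi\in\{+,-\}^K$, define
$$m_\xi(u)=m_0(u)+A\sum_{k=0}^{K-1}b_{\xi_k}(2^ju-2^Nk),\qquad A=c_22^{-js}(K2^{-j})^{-1/r}.$$

The bumps have disjoint supports in $[0,1]$. Interpolation between $L^r$ and an integer Sobolev space shows that the perturbation has Besov norm $O(A2^{js}(K2^{-j})^{1/r})=O(c_2)$. Also $A\to0$ as $j\to\infty$, because $s>1/r$. Thus $m_\xi\in B^s_{r,q}(L,c)$ for small $c_2$ and large $j$.

Suppose that $\xi$ and $\xi'$ differ only in coordinate $k$. With $B_y=\varphi(y-Ab)-\varphi(y)$,
$$V_y(u):=\varphi(y-m_\xi(u))-\varphi(y-m_{\xi'}(u))=\pm\sum_i\epsilon_iB_y(2^ju-2^Nk-i).$$
Since $N\ge\alpha$,
$$|V_y^{ft}(t)|=2^{-j}|B_y^{ft}(2^{-j}t)|\prod_{l<N}\big|1-e^{i2^{l-j}t}\big|\lesssim2^{-j}|2^{-j}t|^\alpha\,|B_y^{ft}(2^{-j}t)| .$$
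Plancherel's formula and Lemma 1.1(i) give
$$\|TV_y\|^2_{L^2(\mathbb R)}\lesssim2^{-j(2\alpha+1)}\|B_y\|^2_{L^2(\mathbb R)}\lesssim2^{-j(2\alpha+1)}A^2\varphi_1(y)^2 .$$
By (20), $\chi^2(P_{m_\xi},P_{m_{\xi'}})\lesssim A^22^{-j(2\alpha+1)}$. This is $O(1/n)$ for each of the following two choices.

First take $K=2^{j-N}$ and $2^j\sim n^{1/(2s+2\alpha+1)}$. Changing one sign changes $m_\xi$ on one cell, by an amount of order $A2^{-j}$ in $L^1$. Assouad's lemma gives an $L^1$ risk, and hence an $L^p$ risk, of order at least $A\sim n^{-s/(2s+2\alpha+1)}$. This suffices for $r\ge p$.

For $r<p$, also take $K=1$ and $2^j\sim n^{1/(2(s-1/r)+2\alpha+1)}$. The two functions are at $L^p$ distance of order $A2^{-j/p}\sim2^{-js'}$. The two-point method gives the second exponent in (3). □

The last theorem describes what happens when the gap is allowed to be slightly negative.

**Theorem 5.2** *Let $f_\delta$ be of order $\alpha$, and suppose that $f_\delta^{ft}$ has real zeros $t_k\to+\infty$. Then, for $r,q\in[1,\infty]$, $s>1/r$ and all $L,c>0$,*
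$$\limsup_{n\to\infty}\ n^{\frac s{6s+2\alpha}}\ \inf_{\hat m}\ \sup_{m\in B^s_{r,q}(L,-c)}E\|\hat m-m\|_p>0 .$$
*If $f_\delta$ is a $\nu$-fold convolution of a uniform density, no estimator is consistent on this class.*

*Proof* Let $t=t_k\ge1$, $A=c_2t^{-s}$ and $m_\pm(u)=\pm A\cos tu$. For small $c_2$, both functions belong to $B^s_{r,q}(L,-c)$, and $\|m_+-m_-\|_p\gtrsim A$. Write
$$\varphi(y-A\cos\vartheta)-\varphi(y+A\cos\vartheta)=-2A\varphi'(y)\cos\vartheta+\Theta_y(\vartheta).$$
Taylor's formula gives $|\Theta_y|\lesssim A^3\varphi_3(y)$. Also $\Theta_y(\vartheta+\pi)=-\Theta_y(\vartheta)$, so $\Theta_y$ has mean zero.

The operator $T$ multiplies $e^{iltu}$ by $f_\delta^{ft}(lt)$. This factor vanishes for $l=\pm1$ and is $O(t^{-\alpha})$ for every integer $l\ne0$. Parseval's identity on each period gives
$$\big\|T[\varphi(y-m_+)-\varphi(y-m_-)]\big\|_{L^2(I)}\lesssim t^{-\alpha}A^3\varphi_3(y).$$
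By (20), $\chi^2(P_{m_+},P_{m_-})\lesssim t^{-6s-2\alpha}$. Taking $n=\lfloor t_k^{6s+2\alpha}\rfloor$ and applying the two-point method proves the first claim.

For the $\nu$-fold convolution with support $[0,1]$, take $t=2\pi\nu$. Then $f_\delta^{ft}(lt)=0$ for every integer $l\neq0$, so $P_{m_+}=P_{m_-}$. □

**Remark 5.1** By Theorem 5.1, $\hat m^{lin}$ is rate optimal for $r\ge p$, $p<\infty$, and $\hat m^{non}$ is always optimal up to a logarithmic factor. For $r\ge p$ and $s>1/4$, the exponent in Theorem 5.2 is strictly smaller than $\mu$. So, for noises with unbounded real zeros and for these parameters, the classical rate holds under every positive lower bound on the gap and fails under every negative one.

**Remark 5.2** Several questions remain. Our rates do not cover unbounded noises satisfying (2), noises with different orders at the two endpoints, or multivariate regressors. The exact rate without separation is not determined by Theorem 5.2, except where consistency fails. Finally, the minimization defining $m^*$ is not convex, and we have not studied its numerical solution.
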